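# A sharp cutoff threshold for the sufficiency of sample covariances of Gaussian lattice processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-corrected covariance estimators for a stationary lattice process are computed from the sample covariances inside a cutoff window. We determine how large this window must be if no information is to be lost. On an $n\times n$ grid with $n\ge 24$ and unknown mean, the answer changes at the cutoff $m=n/\sqrt2$.

If $m\le n/\sqrt2-1$, there are arbitrarily large finite families of short-range dependent, nearly singular Gaussian fields that the data tell apart almost perfectly, although their sample covariances in the window have almost the same law. No correction of these sample covariances can undo the loss. If $m\ge n/\sqrt2+1$ and the data have a density, the window almost surely determines the centered data up to sign and a half turn. In the Gaussian model it is then sufficient for the centered data, although it may contain only about half of all lags. For rectangular grids and windows the threshold is $2m_1m_2=n_1n_2$, up to bounded shifts of the cutoffs. The recovery result proves uniqueness and does not provide a stable algorithm.

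## 1. Introduction

Nonparametric inference for a stationary lattice process usually starts from its sample covariances, and much work has gone into repairing their finite-sample defects. Guyon (1982) and Dahlhaus and Künsch (1987) treat the bias that comes from the boundary. The bias that comes from estimating the mean is treated by Vogelsang and Yang (2016) for time series and by Fioravanti and Jentsch (2026) for a grid of $N=n_1n_2$ sites. The latter authors keep the $M=(2m_1+1)(2m_2+1)$ sample covariances with lags $|h_i|\le m_i$ and multiply them by the inverse of a known weight matrix. They then clip the negative eigenvalues of the resulting covariance matrix and use it for kriging. They prove invertibility and a bound on the remaining bias for $M<N$.

Once the cutoff is fixed, every step of this procedure is a function of the retained sample covariances. These statistics therefore limit what any improved correction can achieve, whether it is linear or not. We ask for which cutoffs this limit is a real restriction. Since a truncated window omits some lags altogether, one might expect every truncation to lose information.

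Two lines of earlier work bear on the question. In statistics, Dahlhaus (1988) and Stein (1995) show that methods based on the untapered periodogram can fail under strong dependence. Their results concern particular estimators and leave open whether another function of the same statistics would succeed.

In phase retrieval, it is classical that almost every two-dimensional array is determined, up to trivial symmetries, by its *complete* autocorrelation (Bruck and Sodin, 1979; Hayes, 1982; Hayes and McClellan, 1982). This is false in one dimension; see the survey of Bendory et al. (2017). Kogan et al. (2017) reduce the input to the autocorrelation of the vectorized array and one further value, but their input still involves the longest lags. We know of no earlier uniqueness result for a window of short lags.

We show that the answer changes at $M\approx 2N$. For $M\le 2N-9$, the worst-case loss over short-range dependent Gaussian fields is total. This region contains the range $M<N$ whenever $N\ge8$. For $m_1,m_2>3$ with $2(m_1-3)(m_2-3)\ge N$, nothing in the centered data is lost: if the data have a density, the discarded sample covariances are almost surely functions of the retained ones. The second statement is the harder one, and it shows that the range of the first is essentially the largest possible.

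Section 2 fixes the notation. Section 3 contains the lower bounds, including a consequence for kriging. Section 4 gives the sufficiency result and locates the threshold on square lattices. Section 5 lists open questions. The proofs are given in Appendices A to C.

## 2. Sample covariances within a cutoff window

### 2.1. Setup and notation

We observe a real-valued process $\mathbf X=\{X_t,\ t\in\mathbb Z^2\}$ on the grid
$$G=\{0,\dots,n_1-1\}\times\{0,\dots,n_2-1\},\qquad n_1,n_2\ge2,\qquad N=n_1n_2 .$$

**Assumption 2.1** (Stationarity and short-range dependence). $\mathbf X$ is second-order stationary with unknown mean $\mu$. Its covariance function satisfies $0<\sum_h|C(h)|<\infty$.

**Assumption 2.2** (Gaussianity). All finite-dimensional laws of $\mathbf X$ are normal.

Under Assumption 2.1 the matrix $\boldsymbol\Sigma=(C(s-t))_{s,t\in G}$ is nonsingular. Indeed, the spectral density is positive on an open set, on which no nonzero trigonometric polynomial vanishes identically.

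The centered data $Z=(X_t-\overline X)_{t\in G}$ lie in the space $V_0$ of arrays on $G$ with sum zero, which has dimension $N-1$. Any procedure that is unaffected by adding a constant to the data is a function of $Z$. We extend arrays by zero outside $G$ and put
$$\Phi_h(x)=\sum_t x_{t+h}x_t,\qquad \widehat C(h)=\frac{\Phi_h(Z)}{(n_1-|h_1|)(n_2-|h_2|)}\quad (|h_i|<n_i).$$
For cutoffs $\underline m=(m_1,m_2)$ with $0\le m_i\le n_i-1$, let
$$W_{\underline m}=\{h:|h_1|\le m_1,\ |h_2|\le m_2\},\qquad M=|W_{\underline m}|,\qquad \widehat{\underline C}_{\underline m}=(\widehat C(h))_{h\in W_{\underline m}}.$$
As $\Phi_h=\Phi_{-h}$, the window has $K=(M+1)/2$ distinct entries. They form a quadratic map $\Phi:V_0\to\mathbb R^K$, and observing $\widehat{\underline C}_{\underline m}$ is equivalent to observing $\Phi(Z)$.

Let $\mathbf J$ be the half turn of an array about the center of the grid. The four arrays $\pm x,\pm\mathbf Jx$ have the same sample covariances at all lags.

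### 2.2. Corrected estimators as functions of the window

The estimator of Fioravanti and Jentsch (2026) is
$$\widehat{\underline C}{}^*_{\underline m}=(\mathbf W^*_{\underline n,\underline m})^{-1}\widehat{\underline C}_{\underline m},$$
where the matrix depends only on the grid and the cutoffs. Whenever this estimator is defined, it is a one-to-one function of $\widehat{\underline C}_{\underline m}$. All results below therefore apply to it as well. They also apply to the sample covariances with constant prefactor $1/N$.

## 3. Lower bounds for windows below the threshold

### 3.1. Total loss of information

Fix a site $t_0\in G$. A linear predictor of $X_{t_0}$ from the other sites, with weights that sum to one, has error $\sum_tv_tX_t$ for some $v\in V_0$ with $v_{t_0}=1$. We call such a $v$ a *kriging contrast*. Its inefficiency relative to ordinary kriging with known covariance is
$$I_C(v)=\frac{v^\top\boldsymbol\Sigma v}{\min\{\tilde v^\top\boldsymbol\Sigma\tilde v:\ \tilde v\in V_0,\ \tilde v_{t_0}=1\}}.$$

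**Theorem 3.1** (Total loss). *Let $M\le2N-9$, and let $t_0$ be any site other than the center of the grid. For every integer $\nu\ge2$ and every $\varepsilon\in(0,1)$, there are stationary Gaussian fields with exponentially decaying covariance functions $C_1,\dots,C_\nu$ that have the following properties.*

*(i) Some function $\widehat j$ of $Z$ satisfies $P_{C_j}(\widehat j=j)\ge1-\varepsilon$ for all $j$.*

*(ii) The laws of $\widehat{\underline C}_{\underline m}$ under any two of the fields are within total variation distance $\varepsilon$.*

*(iii) No kriging contrast $v$ satisfies $I_{C_j}(v)\le1/\varepsilon$ for two different $j$.*

**Remark 3.1** (On the scope of the lower bound).

(i) For $\min(n_1,n_2)\ge5$, the theorem covers every cutoff with $M<N$ and every cutoff searched by the cross-validation rule of Fioravanti and Jentsch (2026, Section 3.7).

(ii) The proof applies to any polynomial function of $Z$ with at most $N-4$ coordinates. In the same window, the classical empirical variogram and data-tapered covariances are subject to the same bound.

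(iii) The fields depend on the grid, and their covariance matrices are nearly singular. There is thus no conflict with $\sqrt N$-asymptotics for a fixed field.

### 3.2. A consequence for kriging

Suppose that kriging weights are learned on one patch and used to predict one held-out site of an independent patch of the same size. The loss of efficiency is then $I_C(\widehat v)$, where $\widehat v$ is the learned contrast.

**Corollary 3.1** (No correction and no cutoff rule can help). *Under the conditions of Theorem 3.1, for every $\varepsilon\in(0,1)$ there is a finite family of Gaussian fields satisfying Assumption 2.1 with the following properties.*

*(i) Some kriging contrast computed from $Z$ is exactly optimal with probability at least $1-\varepsilon$ under every member.*

*(ii) For each cutoff $\underline k\le\underline m$, let $\widehat v_{\underline k}$ be any kriging contrast computed from $\widehat{\underline C}_{\underline k}$. Then some member $C$ satisfies*
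$$P_C\Big(\min_{\underline k\le\underline m}I_C(\widehat v_{\underline k})>1/\varepsilon\Big)\ge1-\varepsilon .$$

Because of the minimum, the bound holds even if an oracle selects the cutoff among all $\underline k\le \underline m$.

### 3.3. The effective sample size of a window

Information is also lost about parameters that the population covariances inside the window determine. Consider stripes observed with noise,
$$X_t=\mu+(-1)^{t_1}\xi+\sigma Y_t, \tag{3.1}$$
where $\xi$ and the $Y_t$ are independent standard normal variables. This field is stationary and Gaussian, though not short-range dependent. Its noise variance is $\sigma^2=C(0,0)+C(1,0)$.

**Proposition 3.1** (Effective sample size). *Let $n_1$ be even and $n_i\ge2m_i+2$ for $i=1,2$. In model (3.1), every estimator $\widehat\sigma^2$ computed from $\widehat{\underline C}_{\underline m}$ satisfies*
$$\sup_{\sigma>0}\ \mathbb E\Big(\frac{\widehat\sigma^2}{\sigma^2}-1\Big)^2\ge\frac1{8(M+1)} .$$
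*The residual variance after regression on $1$ and $(-1)^{t_1}$ has risk $2/(N-2)$ for every $\sigma$.*

For a fixed cutoff, no correction therefore estimates $\sigma^2$ with uniformly small relative error, however large the grid is.

## 4. Sufficiency of windows above the threshold

### 4.1. Recovery of the centered data

A property holds for *generic* $x\in V_0$ if it holds outside the zero set of a nonzero polynomial on $V_0$. The exceptional set then has Lebesgue measure zero.

**Theorem 4.1** (No loss). *Suppose that either*

*(a) $m_1,m_2>3$ and $2(m_1-3)(m_2-3)\ge N$, or*

*(b) $n_1=n_2=n\ge24$ and $m_1=m_2\ge n/\sqrt2+1$.*

*Then the following statements hold.*

*(i) For generic $x\in V_0$, the only $y\in V_0$ with $\Phi(y)=\Phi(x)$ are $\pm x$ and $\pm\mathbf Jx$. Hence, if the data have a Lebesgue density, $\widehat{\underline C}_{\underline m}$ almost surely determines $Z$ up to these symmetries.*

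*(ii) In the model given by Assumptions 2.1 and 2.2, $\widehat{\underline C}_{\underline m}$ is sufficient for the family of laws of $Z$.*

**Remark 4.1** (On the meaning of sufficiency).

(i) In the Gaussian model, any procedure based on $Z$, such as restricted maximum likelihood, can be reproduced in law from the window alone.

(ii) The phenomenon is spatial. For a time series, even all sample autocovariances leave the ambiguities caused by reflecting roots of the data polynomial in the unit circle (Bendory et al., 2017).

(iii) The theorem assumes exact sample covariances. It makes no claim about the cost or the numerical stability of the recovery.

### 4.2. Extending the window along one axis

The proof first extends the window to a full strip, and then to all lags. To state the extension step, put
$$l=n_2-1-m_2,\qquad e=2(n_1+1-m_1),\qquad g=2m_1-n_1-6 .$$
We require that $g\ge0$ and that $m_2=r+q$ for integers $r\ge1$ and $q$ with
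$$r(g+2)\ge e/2,\qquad qg\ge(n_1-4)\,l,\qquad q\ge2l. \tag{4.1}$$

**Proposition 4.1** (Extension to a strip). *Suppose that $g\ge0$ and (4.1) holds. Let $x\in V_0$ be generic. If $y\in V_0$ satisfies $\Phi_h(y)=\Phi_h(x)$ for all $h\in W_{\underline m}$, then the same equality holds for all $h$ with $|h_2|\le m_2$.*

The proof reduces this nonlinear statement to a linear one by comparing tangent spaces. That idea comes from generic global rigidity (Connelly, 2005) and is also used for tensor identifiability (Chiantini and Ottaviani, 2012). The main work is the linear statement, Lemma C.1.

### 4.3. The threshold on square lattices

**Corollary 4.1** (Location of the threshold). *Let $n_1=n_2=n\ge24$ and $m_1=m_2=m$. The conclusions of Theorem 3.1 hold for $m\le n/\sqrt2-1$, and those of Theorem 4.1 hold for $m\ge n/\sqrt2+1$.*

The first part follows from $M\le(\sqrt2\,n-1)^2\le2N-9$. At most two cutoffs remain undecided.

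**Example 4.1** (Two grid sizes). On a $30\times30$ grid, the condition $M<N$ means $m\le14$. Total loss persists up to $m=20$, and there is no loss from $m=23$ on. On a $100\times100$ grid, Theorem 3.1 applies up to $m=70$ and Theorem 4.1 from $m=72$. At $m=72$, the 21,025 sample covariances in the window determine the 18,576 outside it.

## 5. Conclusion

For Gaussian lattice processes, the room for improving a window-based covariance estimator depends on whether $M$ lies below or above approximately $2N$. Below this level, which includes the range where the bias bounds of Fioravanti and Jentsch (2026) are proved, no transformation of the window can match the centered data on all short-range dependent fields. Above it, the cutoff imposes no restriction.

It remains open what happens at the few cutoffs between the two theorems, and where the threshold lies in higher dimensions. For applications, the main open question is how the loss and the stability of recovery depend on the condition number of $\boldsymbol\Sigma$.

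## Appendix A. Proof of Theorem 3.1

In all appendices we write $a=n_1-1$ and $b=n_2-1$. We identify a finitely supported array $x$ with the Laurent polynomial $\sum_tx_tz^{t_1}w^{t_2}$.

The following lemma is of a standard type; compare Davydov et al. (1998).

**Lemma A.1** (Continuity in total variation). *Let $F:\mathbb R^p\to\mathbb R^K$ be a polynomial map whose Jacobian has maximal rank $\rho$. Let $\phi_k,\phi:\mathbb R^d\to\mathbb R^p$ be polynomial maps of bounded degree with $\phi_k\to\phi$ coefficientwise. Suppose that the Jacobian of $F\circ\phi$ has rank $\rho$ somewhere. Then, for a standard normal vector $\xi$, the law of $F(\phi_k(\xi))$ converges to that of $F(\phi(\xi))$ in total variation.*

*Proof.* The points where $F\circ\phi$ has rank $\rho$ form an open set of full measure. Let $\xi_0$ be one of them. Near $\phi(\xi_0)$ the map $F$ has constant rank $\rho$. It therefore factors there through a smooth map $\pi$ into $\mathbb R^\rho$, and $\pi\circ\phi$ is a submersion at $\xi_0$.

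Append $d-\rho$ coordinates of $\xi$ to $\pi\circ\phi$ to obtain a local diffeomorphism $\psi$. Append the same coordinates to $\pi\circ\phi_k$ to obtain $\psi_k$. On a small ball around $\xi_0$ and for large $k$, the map $T_k=\psi^{-1}\circ\psi_k$ satisfies
$$F\circ\phi_k=F\circ\phi\circ T_k,$$
and $T_k$ tends to the identity in $C^1$.

Let $f\ge0$ be continuous with compact support in this ball. By change of variables, the image of $f(\xi)\,d\xi$ under $T_k$ converges to $f(\xi)\,d\xi$ in total variation. This proves the claim for the measure $f(\xi)\,d\xi$. By a partition of unity, finite sums of such functions approximate the normal density in $L^1$. ∎

*Proof of Theorem 3.1.* Let $V_0^\pm=\{u\in V_0:\mathbf Ju=\pm u\}$, and write $x=x^++x^-$ for the corresponding orthogonal decomposition. The hypotheses imply $N\ge6$, so both spaces have dimension at least two.

*Step 1: hyperplanes on which $\Phi$ keeps its rank.* Let $\rho$ be the maximal rank of the differential $D\Phi$ on $V_0$. Call a nonzero $u\in V_0$ *good* if the restriction of $\Phi$ to $V_0\cap u^\perp$ has rank $\rho$ somewhere.

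Choose $x$ where $D\Phi(x)$ has rank $\rho$. Since $\rho\le K\le N-4$, its kernel has dimension at least three. It thus contains some $\delta\notin\operatorname{span}(x^+,x^-)$. Fix a sign for which $\delta^\pm\notin\mathbb Rx^\pm$, and keep this sign for the rest of the proof.

There is $u\in V_0^\pm$ that is orthogonal to $x$ but not to $\delta$. This $u$ is good, because $x\in u^\perp$ and $V_0=(V_0\cap u^\perp)\oplus\mathbb R\delta$. The Jacobian of $y\mapsto\Phi(|u|^2y-\langle u,y\rangle u)$ depends polynomially on $(u,y)$. Hence the good vectors are dense in $V_0^\pm$.

*Step 2: stationary fields supported on hyperplanes.* Let $c$ be the center of the grid. For $u\in V_0^\pm$ and $\omega\in\mathbb R^2$, put
$$\widehat u(\omega)=\sum_tu_t\cos\langle t-c,\omega\rangle\quad\text{for the sign }+,\qquad \widehat u(\omega)=\sum_tu_t\sin\langle t-c,\omega\rangle\quad\text{for the sign }-.$$
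The other sum vanishes by symmetry. So $\widehat u(\omega)=0$ if and only if $u$ is orthogonal to both waves $\cos\langle t,\omega\rangle$ and $\sin\langle t,\omega\rangle$.

Consider $u^\circ=(z^a-1)(w^b\mp1)\in V_0^\pm$. The zero set of $\widehat{u^\circ}$ is a grid of lines, and the gradient is nonzero on these lines away from their crossings. Suppose that an array on $G$ is orthogonal to the waves at all these regular zeros. As a polynomial, it is then divisible by $z^a-1$ and by $w^b\mp1$, so it is a scalar multiple of $u^\circ$. Consequently, the waves at finitely many regular zeros $\omega_1,\dots,\omega_d$ span $(u^\circ)^\perp$ in $\mathbb R^G$.

By the implicit function theorem, these zeros extend to zeros $\omega_k(u)$ of $\widehat u$ that depend continuously on $u$ in an open neighborhood $\mathcal U$ of $u^\circ$ in $V_0^\pm$. For small $\mathcal U$, their waves still span a space of dimension $N-1$, which must be $u^\perp$. The covariance function
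$$C_u(h)=\sum_{k=1}^d\cos\langle h,\omega_k(u)\rangle$$
therefore has a matrix $\boldsymbol\Sigma_u$ that is continuous in $u$ and has kernel $\mathbb Ru$.

*Step 3: the family.* The functional $u\mapsto u_{t_0}$ is not identically zero on $V_0^\pm$, since $t_0$ is not the center. Choose a good $u\in\mathcal U$ with $u_{t_0}\ne0$.

We can represent $Z$ as $\mathbf P\boldsymbol\Sigma^{1/2}\xi$, where $\mathbf P$ is the projection onto $V_0$ and $\xi$ is standard normal. For $\boldsymbol\Sigma=\boldsymbol\Sigma_u$, this linear map has range $V_0\cap u^\perp$. By Lemma A.1, the law of $\Phi(Z)$ is continuous in total variation, as a function of $\boldsymbol\Sigma$, at $\boldsymbol\Sigma_u$.

Choose pairwise nonproportional $u_1,\dots,u_\nu\in\mathcal U$ close to $u$, all nonzero at $t_0$, and put
$$C_j(h)=C_{u_j}(h)\exp\big(-(|h_1|+|h_2|)/\lambda\big).$$
These are products of covariance functions, and their matrices $\boldsymbol\Sigma_j$ tend to $\boldsymbol\Sigma_{u_j}$ as $\lambda\to\infty$. We fix the $u_j$ so close to $u$ that (ii) holds for all large $\lambda$.

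Now let $\lambda\to\infty$. Under $C_j$, the variance of $\langle u_j,Z\rangle$ tends to zero, while that of $\langle u_k,Z\rangle$ has a positive limit for $k\ne j$. So (i) holds for large $\lambda$ with $\widehat j=\arg\min_k|\langle u_k,Z\rangle|$.

Finally, a multiple of $u_j$ is a kriging contrast, so the optimal prediction error under $C_j$ tends to zero. For $j\ne k$, the matrix $\boldsymbol\Sigma_{u_j}+\boldsymbol\Sigma_{u_k}$ is positive definite. Every kriging contrast has $|v|\ge1$. Hence $v^\top\boldsymbol\Sigma_jv+v^\top\boldsymbol\Sigma_kv$ is bounded away from zero, uniformly in $v$ and in large $\lambda$. This gives (iii). ∎

*Proof of Corollary 3.1.* Let $d=(m_1+1)(m_2+1)$ be the number of cutoffs. Apply Theorem 3.1 with $\varepsilon/2$ and $\nu\ge2d/\varepsilon$. The optimal contrast for $C_{\widehat j}$ gives (i).

For (ii), let $A_j$ be the event that $\min_{\underline k}I_{C_j}(\widehat v_{\underline k})\le1/\varepsilon$. These events depend only on $\widehat{\underline C}_{\underline m}$. By part (iii) of the theorem, at most $d$ of them occur at once. So $P_{C_1}(A_j)\le d/\nu\le\varepsilon/2$ for some $j$. Part (ii) of the theorem then gives $P_{C_j}(A_j)\le\varepsilon$. ∎

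## Appendix B. Proof of Proposition 3.1

Let $\chi_t=(-1)^{t_1}$ on $G$. As $n_1$ is even, $\chi\in V_0$.

We first show that $D\Phi(\chi):V_0\to\mathbb R^K$ is onto. A functional that annihilates its image is given by an even function $\tau$ on $W_{\underline m}$ for which $\sum_h\tau_h\chi_{t-h}$ is constant in $t\in G$. This sum equals $(-1)^{t_1}A(t)$, where
$$A(t)=\sum_{h\in W_{\underline m}:\ t-h\in G}(-1)^{h_1}\tau_h .$$
The range of summation is the same for $t_1=m_1$ and $t_1=m_1+1$. The constant is therefore zero, and $A\equiv0$.

In coordinate $i$, the ranges of summation include the intervals $[-m_i,j]$ and $[-j,m_i]$ for all $0\le j\le m_i$. Their indicators span all functions on $\{-m_i,\dots,m_i\}$. Taking products over the two coordinates gives $\tau=0$.

Next, $Z=\xi\chi+\sigma\mathbf PY$, so
$$\Phi(Z)=\xi^2\Phi(\chi)+\sigma\xi\,D\Phi(\chi)\mathbf PY+\sigma^2\Phi(\mathbf PY).$$
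Choose linear coordinates in which $\Phi(\chi)$ is the first unit vector, and divide the last $K-1$ coordinates by $\sigma$. As $\sigma\to0$, the resulting polynomial map tends to $(\xi^2,\xi\Lambda Y)$, where $\Lambda$ is a linear map onto $\mathbb R^{K-1}$. This limit has rank $K$ wherever $\xi\neq0$. By Lemma A.1 with $F$ the identity, the laws converge in total variation.

Put $\Delta=K^{-1/2}$. Under the noise variance $(1+\Delta)\sigma^2$, the same transformation has the limit $(\xi^2,\sqrt{1+\Delta}\,\xi\Lambda Y)$. The Kullback–Leibler divergence of this limit from the first is at most
$$\tfrac{K-1}{2}\big(\Delta-\log(1+\Delta)\big)\le\tfrac14 .$$
By Pinsker's inequality, the two limits are within total variation distance $8^{-1/2}<3/8$. For small $\sigma$, the two laws of $\widehat{\underline C}_{\underline m}$ are thus within distance $3/8$.

For every real $y$,
$$(y-1)^2+\Big(\frac y{1+\Delta}-1\Big)^2\ge\frac{\Delta^2}{1+(1+\Delta)^2}\ge\frac{\Delta^2}5 .$$
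Integrating against the minimum of the two laws shows that the two risks add up to at least $\frac58\cdot\frac{\Delta^2}{5}$. One of them is therefore at least $1/(16K)=1/(8(M+1))$.

The last assertion holds because the residual sum of squares, divided by $\sigma^2$, is chi-squared with $N-2$ degrees of freedom. ∎

## Appendix C. Proof of Theorem 4.1

In this appendix, arrays may have complex entries. If the entries of a matrix depend polynomially on an array, a lower bound on its rank at one complex array holds for generic complex arrays, and hence for generic real ones.

Write $\check x(z,w)=x(z^{-1},w^{-1})$, without conjugation of the coefficients, and put
$$B(x,y)=\check xy+x\check y .$$
The coefficients of $x\check x$ are the numbers $\Phi_h(x)$. The differential of $\Phi$ at $x$ sends $\delta$ to the coefficients of $B(x,\delta)$ in the window. We say that a Laurent polynomial *vanishes on* a set of lags if its coefficients at these lags are zero.

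**Lemma C.1** (Linear extension). *Suppose that $g\ge0$ and (4.1) holds, and let $x\in V_0$ be generic. Let $\eta$ be supported in $\{-1,\dots,a+1\}\times\{0,\dots,b\}$. If $B(x,\eta)$ vanishes on $W_{(m_1-1,m_2)}$, then $B(x,\eta)=0$.*

*Proof.* The array $\eta=(z-z^{-1})x$ has the required support and satisfies $B(x,\eta)=0$. It therefore suffices to find one $x\in V_0$ for which the arrays $\eta$ that satisfy the hypothesis form a space of dimension at most one.

Let
$$\mathcal E=\operatorname{span}\{z^h:\ m_1\le|h|\le a+1\}.$$
Then $\dim\mathcal E=e$, and $g=a-3-e$. The hypothesis says that the coefficient of $w^k$ in $B(x,\eta)$ lies in $\mathcal E$ for $0\le k\le m_2$. Descartes' rule of signs, applied to real and imaginary parts, shows that
$$\text{an element of }\mathcal E\text{ with }e\text{ distinct positive zeros is zero.}\tag{C.1}$$

*Step 1: a triangular limit.* Let $x_0,\dots,x_b$ be polynomials in $z$ of degree at most $a$, with $x_0(1)=0$. For $\varepsilon\ne0$ and $d_j=\max(j,2r-j)$, write
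$$x=\sum_{j=0}^b\varepsilon^jx_j(z)w^j-\sum_{j=1}^b\varepsilon^jx_j(1),\qquad \eta=\sum_{j=0}^b\varepsilon^{-d_j}\eta_j(z)w^j .$$
The subtracted constant puts $x$ in $V_0$ and changes $x_0$ only by $O(\varepsilon)$.

For $k\ge0$, multiply the coefficient of $w^k$ in $B(x,\eta)$ by $\varepsilon^{d_k}$. It contains two kinds of terms.

- The term $\check x_j\eta_{j+k}$ carries $\varepsilon$ to the power $d_k+j-d_{j+k}\ge0$. This power is zero exactly when $j=0$ or $k\ge r$.
- The term $x_{j+k}\check\eta_j$ carries $\varepsilon$ to the power $(d_k+k)-(d_j-j)\ge0$. This power is zero exactly when $j=0$ and $k\le r$.

The rescaled coefficient thus has a limit $F_k(z)$ as $\varepsilon\to0$. We have
$$F_k=\sum_{j=0}^{b-k}\check x_j\eta_{j+k},\qquad r<k\le b. \tag{C.2}$$
If $\eta_j=0$ for all $j>r$, we also have
$$F_k=\check x_0\eta_k+x_k\check\eta_0,\qquad 0\le k\le r. \tag{C.3}$$

Since rank is lower semicontinuous, it suffices to choose $(x_0,\dots,x_b)$ with the following two properties.

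(I) If the $F_k$ in (C.2) lie in $\mathcal E$ for $r<k\le m_2$, then $\eta_j=0$ for all $j>r$.

(II) The tuples $(\eta_0,\dots,\eta_r)$ for which all $F_k$ in (C.3) lie in $\mathcal E$ form a space of dimension at most one.

Both properties are rank conditions on the linear space of tuples with $x_0(1)=0$. If each holds for some tuple, both hold for a generic tuple. We may therefore verify them separately.

*Step 2: property (II).* Take $x_0=\prod_{i=1}^a(1-iz)$, where $i$ is an integer index. Then $\check x_0$ vanishes at $1,\dots,a$, while $x_0(i)\ne0$ for $i\ge2$. Given numbers $c_{ik}$, choose $x_1,\dots,x_r$ by interpolation so that
$$x_k(1)=1,\qquad x_k(i)=c_{ik}x_0(i)\quad(2\le i\le a).$$
Then (C.3) implies
$$F_0=\check F_0,\qquad F_k(i)=c_{ik}F_0(i)\qquad(2\le i\le a,\ 1\le k\le r). \tag{C.4}$$

For each $k$, first let $e$ of the $a-1$ numbers $c_{ik}$ be zero, and let the other $g+2$ be one. Since $r(g+2)\ge e/2$, we can arrange that at least $e/2$ indices $i$ carry a one for some $k$.

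Suppose that $F_0,\dots,F_r\in\mathcal E$ satisfy (C.4). By (C.1), $F_k=0$ for $k\ge1$. It follows that $F_0$ vanishes at $e/2$ integers greater than one, and by symmetry also at their reciprocals. So $F_0=0$.

Thus the linear system (C.4) has only the zero solution in $\mathcal E^{r+1}$. This remains true after a small perturbation of the $c_{ik}$, so we may assume that they are all nonzero.

For a tuple as in (II), we now have $F_0=\dots=F_r=0$. The equation $F_1=0$ gives $\check\eta_0(i)=0$ for $i=1,\dots,a$. Hence $\eta_0=fx_0$, where $f$ has exponents in $\{-1,0,1\}$. The equation $F_0=0$ gives $f+\check f=0$, so $f$ is a multiple of $z-z^{-1}$. The equations $F_k=0$ then determine $\eta_1,\dots,\eta_r$. This proves (II).

*Step 3: property (I) as an interpolation problem.* Note that $b-r=l+q$. With a new variable $s$, put
$$\Psi(z,s)=\sum_{0\le j<l+q}F_{b-j}(z)s^j .$$
Equation (C.2) says that
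$$\Psi(z,s)\equiv\Big(\sum_j\check x_j(z)s^j\Big)\Big(\sum_{j<l+q}\eta_{b-j}(z)s^j\Big)\pmod{s^{l+q}} . \tag{C.5}$$

Let $\mathcal S$ be the space of all sums $\sum_{j<l+q}\Psi_j(z)s^j$ in which every $\Psi_j$ has exponents between $-a-1$ and $a+1$, and $\Psi_j\in\mathcal E$ for $j\ge l$. The hypothesis of (I) gives $\Psi\in\mathcal S$.

Take power series $\zeta_1(s),\dots,\zeta_a(s)$ with nonzero constant terms and $\zeta_1(0)=1$. For $0\le j\le b$, let $x_j$ be the coefficient of $s^j$ in $\prod_i(1-z\zeta_i(s))$. Then $x_0(1)=0$, and (C.5) yields
$$\Psi(\zeta_i(s),s)\equiv0\pmod{s^{l+q}},\qquad i=1,\dots,a. \tag{C.6}$$
We shall choose the $\zeta_i$ so that (C.6) has only the zero solution in $\mathcal S$. As $x_0\ne0$, (C.5) then forces $\eta_j=0$ for $j>r$, which is (I).

If $l=0$, the constants $\zeta_i=i$ suffice, by (C.1) and $a\ge e$. From now on let $l\ge1$.

*Step 4: choice of the power series.* For $i=4,\dots,a$, choose a set $\Gamma_i$ of $l$ of the $q$th roots of unity, in such a way that every root is missing from at least $e$ of these sets. To do so, let the complements be consecutive blocks of length $q-l$ in cyclic order. The requirement is then $(a-3)(q-l)\ge eq$, which is the second inequality in (4.1).

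For a small $\kappa\ne0$, put
$$\zeta_i(s)=i+s^l\quad(i=1,2,3),\qquad \zeta_i(s)=i+\kappa\sum_{\gamma\in\Gamma_i}\frac1{1-\gamma s}\quad(i=4,\dots,a).$$

Let $\mathcal S_1$ consist of those $\Xi\in\mathcal S$ that have degree less than $l$ in $s$ and satisfy $\Xi(i,s)=0$ for $i=4,\dots,a$. Let $\mathcal S_2$ be a complement of $\mathcal S_1$ in $\mathcal S$. Write $\Psi=\Xi+\kappa\Omega$ with $\Xi\in\mathcal S_1$ and $\Omega\in\mathcal S_2$.

Divide the equations (C.6) with $i\ge4$ by $\kappa$, and let $\kappa\to0$. With $\theta_i(s)=\partial_z\Xi(i,s)$, the limiting system, modulo $s^{l+q}$, is
$$\Omega(i,s)+\theta_i(s)\sum_{\gamma\in\Gamma_i}\frac1{1-\gamma s}\equiv0\qquad(i=4,\dots,a), \tag{C.7}$$
$$\Xi(i+s^l,s)\equiv0\qquad(i=1,2,3). \tag{C.8}$$
By semicontinuity of rank, it suffices to show that this system forces $\Xi=\Omega=0$.

Since $\deg\theta_i<l$, the coefficient of $s^j$ in (C.7) gives
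$$\Omega_j(i)=-\sum_{\gamma\in\Gamma_i}\gamma^j\theta_i(\gamma^{-1}),\qquad l\le j<l+q .$$
For a $q$th root of unity $\gamma$, put $H_\gamma=q^{-1}\sum_{j=l}^{l+q-1}\gamma^{-j}\Omega_j$, which lies in $\mathcal E$. By orthogonality of the roots of unity,
$$H_\gamma(i)=\begin{cases}-\theta_i(\gamma^{-1}),&\gamma\in\Gamma_i,\\ 0,&\gamma\notin\Gamma_i.\end{cases}$$
Each $H_\gamma$ thus has at least $e$ positive zeros, and so it vanishes by (C.1). Fourier inversion gives $\Omega_j=0$ for $j\ge l$. Moreover, each $\theta_i$ now has $l$ distinct zeros, so $\theta_i=0$. Equation (C.7) becomes $\Omega(i,s)=0$. Hence $\Omega\in\mathcal S_1\cap\mathcal S_2=\{0\}$.

We have also shown that every coefficient $\Xi_j$ has a zero of order at least two at each of $4,\dots,a$. For $i=1,2,3$, Taylor's formula gives
$$\Xi(i+s^l,s)\equiv\Xi(i,s)+s^l\partial_z\Xi(i,s)+\tfrac12s^{2l}\partial_z^2\Xi(i,s)\pmod{s^{3l}} .$$
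The three terms involve disjoint sets of powers of $s$, all below $3l$. Since $l+q\ge3l$, equation (C.8) makes each term vanish. So every $\Xi_j$ has a zero of order at least three at each of $1,2,3$.

The polynomial $z^{a+1}\Xi_j$ has degree at most $2a+2$. It has at least $2(a-3)+9=2a+3$ zeros, counted with multiplicity. Hence $\Xi=0$. This proves (I) and the lemma. ∎

*Proof of Proposition 4.1.* Let $\mathcal Y$ be the Zariski closure of the image of the complex map $\Phi$. It is an irreducible variety whose dimension is the generic rank of $D\Phi$. For generic $x$, the point $\Phi(x)$ is a smooth point of $\mathcal Y$, and the image of $D\Phi(x)$ is the whole tangent space there. Fix such an $x$ for which Lemma C.1 also holds.

Let $\Phi(y)=\Phi(x)$. The image of $D\Phi(y)$ lies in the same tangent space. There is thus a linear map $L:V_0\to V_0$ such that
$$R(\delta):=B(y,\delta)-B(x,L\delta)$$
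vanishes on $W_{\underline m}$ for every $\delta\in V_0$. We claim that $R(\delta)$ vanishes on the whole strip $|h_2|\le m_2$.

Put $p=z+z^{-1}$, so that $\check p=p$. If $\delta$ and $p\delta$ both lie in $V_0$, then
$$pR(\delta)-R(p\delta)=B\big(x,\ L(p\delta)-pL\delta\big).$$
The left side vanishes on $W_{(m_1-1,m_2)}$, and the second argument on the right has the support required in Lemma C.1. Therefore
$$R(p\delta)=pR(\delta). \tag{C.9}$$

Write $n_1=c+2k$ with $c\in\{3,4\}$. For $0\le j\le k$, let $U_j$ be the space of arrays in $V_0$ that are supported in $j\le t_1\le a-j$. Then
$$U_{j-1}=U_j+pU_j,\qquad 1\le j\le k. \tag{C.10}$$
To see this, take $\delta\in U_{j-1}$. Copy its lines $t_1=j-1$ and $t_1=a-j+1$ to the lines $t_1=j$ and $t_1=a-j$ of a new array $\delta'$. Use one line in between to make the sum of $\delta'$ zero. Then $\delta'$ and $\delta-p\delta'$ both lie in $U_j$.

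By (C.10), $V_0=U_0$ is spanned by the arrays $p^j\delta$ with $\delta\in U_k$ and $0\le j\le k$. For such a $\delta$, (C.9) gives $p^kR(\delta)=R(p^k\delta)$. The right side has exponents of $z$ between $-a$ and $a$. Multiplication by $p^k$ raises the highest exponent by $k$ and lowers the lowest by $k$. So the exponents of $z$ in $R(\delta)$ have absolute value at most
$$a-k\le n_1/2+1\le m_1,$$
where the last inequality uses $g\ge0$. Since $R(\delta)$ vanishes on $W_{\underline m}$, it vanishes on the strip. The same then holds for $R(p^j\delta)=p^jR(\delta)$, and the claim follows by linearity.

Finally,
$$2(y\check y-x\check x)=R(y)+B(x,Ly-x).$$
The left side and $R(y)$ vanish on $W_{\underline m}$. By Lemma C.1, the last term is zero. Hence $y\check y-x\check x$ vanishes on the strip. ∎

*Proof of Theorem 4.1.*

*Step 1: verification of (4.1).* In case (a), put $\alpha=(m_1-3)/n_1$ and $\beta=(m_2-3)/n_2$, and label the axes so that $\alpha\le\beta$. We have $2\alpha\beta\ge1$ and $0<\alpha,\beta<1$. Hence $\alpha>1/2$ and $\beta\ge1/\sqrt2$. Moreover,
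$$g=(2\alpha-1)n_1>0,\qquad l=(1-\beta)n_2-4,\qquad e/2=(1-\alpha)n_1-2 .$$
Take $r=\lceil(1-\alpha)/(2\alpha-1)\rceil$ and $q=m_2-r$. Then $(1-\alpha)n_1\le rg\le n_1$, which gives the first inequality in (4.1). The second follows from
$$qg\ge\beta(2\alpha-1)N-n_1\ge(1-\beta)N-n_1=n_1(l+3).$$
If $\alpha\le3/4$, then $g\le n_1/2$, and this display also gives $q\ge2l$. If $\alpha>3/4$, then $r=1$ and $\beta>3/4$, so $q>3n_2/4>2l$.

In case (b), write $m=m_1=m_2$, and take $r=1$ and $q=m-1$. For $n\ge24$, the bound $m\ge n/\sqrt2+1$ implies $g\ge0$ and $3m\ge2n+5$. The latter gives the first and third inequalities in (4.1). The second is equivalent to $2(m-3)^2\ge(n-3)^2+7$. It holds because $2(m-3)^2\ge(n-2\sqrt2)^2$ and $(6-4\sqrt2)n\ge8$.

In both cases we also have
$$3m_2\ge2n_2+5,\qquad 2m_2\ge n_2+6. \tag{C.11}$$

*Step 2: extension to all lags.* Let $x$ be generic and $\Phi(y)=\Phi(x)$. By Proposition 4.1, $y\check y$ and $x\check x$ agree on $W_{(n_1-1,m_2)}$.

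Apply the proposition again to this larger window, with the axes interchanged. Now $l=0$, and by (C.11) the hypotheses hold with $r=1$. We obtain $y\check y=x\check x$.

*Step 3: recovery of the array.* This is the classical factorization argument, restricted to $V_0$. Consider products of two nonconstant polynomials of bidegrees $(a',b')$ and $(a'',b'')$, where $a'+a''=a$ and $b'+b''=b$. They lie in a variety of dimension at most
$$(a'+1)(b'+1)+(a''+1)(b''+1)-1=N-a'b''-a''b'\le N-\min(a,b)\le N-2 .$$
Since $\dim V_0=N-1$, a generic $x\in V_0$ is irreducible and has four nonzero corner entries.

By unique factorization in the ring of Laurent polynomials, $x$ divides $y$ or $\mathbf Jy=z^aw^b\check y$. Comparing the extreme exponents shows that the quotient is constant. The identity $y\check y=x\check x$ shows that it equals $\pm1$. This proves (i).

*Step 4: sufficiency.* Under Assumptions 2.1 and 2.2, $Z$ has a centered normal density $f_C$ on $V_0$. As $C(h)=C(-h)$, we have $\mathbf J\boldsymbol\Sigma\mathbf J=\boldsymbol\Sigma$. So $f_C$ is constant on each orbit $\{\pm x,\pm\mathbf Jx\}$.

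Remove an invariant algebraic null set outside which (i) holds, and select the lexicographically smallest point of every remaining orbit. On this Borel set $\Phi$ is injective, so it has a Borel inverse $\psi$ on its Borel image. Outside one null set, which does not depend on $C$, we then have
$$f_C(x)=f_C\big(\psi(\Phi(x))\big).$$
The factorization criterion gives (ii). ∎
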